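\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,float}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\seqnum}[1]{\href{https://oeis.org/#1}{\rm \underline{#1}}}
\newcommand{\Enn}{\mathbb{N}}
\newcommand{\Zee}{\mathbb{Z}}
\newcommand{\Que}{\mathbb{Q}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{When does a greedily-defined recurrence have an automaton?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sequences defined by greedy rules or nested recurrences have been
analyzed by guessing a finite automaton and then verifying it. We ask when
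there is an automaton to be guessed, and prove two criteria in terms of an
exponential polynomial $\chi$ attached to the recurrence. An automaton
exists if the recurrence looks back only by powers of one Pisot number
$\theta$, the solution has a uniform slope in $\Que(\theta)$, and $\chi$ has
no zero with $\re z\ge0$. If the solution has irrational slope and an error
term of exact order $n^s$, $0<s<1$, then an automaton in any abstract
numeration system forces $\chi$ to vanish along an arithmetic progression on
the line $\re z=s$.

We apply this to Hofstadter's ``married'' functions nested to depth $d$.
With Hofstadter's initial values, the two functions have equal slopes for
$d\le4$ and different slopes for $d\ge5$, and for $d=2,3,4$ no automaton
computes either of them. For every $d\ge5$ there is no automaton if one
function is given a head start of at least $2^{d-1}$.
\end{abstract}

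\section{Introduction}

Throughout, $\Enn$ is the set of non-negative integers, and $g^d$ is the
$d$-fold iterate of a function $g$. Among the recursions in Hofstadter's
1979 book \cite[p.~137]{Hof} is a pair of ``married'' functions, each of
which calls the other. They are the case $d=k=1$ of the system
\begin{equation}\label{married}
a(n)=n-b^d(a(n-1)),\qquad b(n)=n-a^d(b(n-1))
\end{equation}
for $n>k$, started from $a(n)=k$ and $b(n)=0$ for $0\le n\le k$. We call $d$
the {\it depth\/} and $k$ the {\it head start}. Table~\ref{tab1} shows how
the sequences begin.

\begin{table}[H]
\centering\small\setlength{\tabcolsep}{4.5pt}
\begin{tabular}{cc|cccccccccccccccccccc}
&$n$&0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18&19\\
\hline
$d=1$&$a(n)$&1&1&2&2&3&3&4&5&5&6&6&7&8&8&9&9&10&11&11&12\\
&$b(n)$&0&0&1&2&2&3&4&4&5&6&6&7&7&8&9&9&10&11&11&12\\
\hline
$d=2$&$a(n)$&1&1&2&3&3&4&5&5&6&7&8&8&9&10&11&11&12&12&13&14\\
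&$b(n)$&0&0&1&2&2&3&3&4&5&6&6&7&8&8&9&10&10&11&12&12
\end{tabular}
\caption{Married functions with head start $k=1$.}
\label{tab1}
\end{table}

At depth $1$ these are \seqnum{A005378} and \seqnum{A005379} in the OEIS
\cite{oeis}, and Stoll \cite{Stoll} found closed forms for them. Shallit
\cite{Sh} showed that both are computed by finite automata reading
Zeckendorf representations, as are the greedy sequences of Venkatachala, of
Avdispahi\'c \& Zejnulahi, and of Quet. His method is to guess an automaton
from data and verify it. After that, first-order statements about the
sequence can be decided by the prover {\tt Walnut}. Automata have since been
found for other nested recurrences \cite{ShN,CMZ} and for complementary
equations \cite{FJ,Ash}.

When the guess fails, however, we learn nothing: the automaton might be
large, or it might not exist. In this paper we give criteria on both sides.
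Section~\ref{sec2} defines a class of greedy recurrences, and attaches to
each one some {\it scales\/} (the ratios by which it looks back) and a
{\it characteristic function\/} $\chi$. We then prove the following.
\begin{itemize}
\item[(a)] An automaton exists, whatever the initial values, if the scales
are negative powers of a Pisot number $\theta$, the solution has a uniform
slope in $\Que(\theta)$, and $\chi$ has no zero with $\re z\ge0$
(Theorem~\ref{yes}).
\item[(b)] Suppose the solution is $\alpha n$, with $\alpha$ irrational,
plus an error of exact order $n^s$, $0<s<1$. If it has an automaton in some
abstract numeration system, then $\chi$ has an infinite arithmetic
progression of zeros with real part $s$ (Theorem~\ref{no}).
\item[(c)] For the system \eqref{married} with $k\ge1$, the ratios $a(n)/n$
and $b(n)/n$ converge. The limits are equal for $d\le4$ and different for
$d\ge5$ (Theorems~\ref{slopes} and \ref{shallow}). This is the threshold of
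the hard-core model of statistical physics.
\item[(d)] If $2\le d\le4$ and $k\ge1$, or if $d\ge5$ and $k\ge2^{d-1}$,
then neither $a$ nor $b$ has morphic first differences. So neither has an
automaton in any abstract numeration system (Theorem~\ref{main}).
\end{itemize}
We do not settle whether there is an automaton when $d\ge5$ and
$1\le k<2^{d-1}$.

Results (c) and (d) should be compared with the case $k=0$. Then $a=b$ is
one of Hofstadter's functions $G,H,\ldots$, and its differences are morphic
for every $d$ \cite{CR,LLS}. Letouzey \cite{Let} determined which of these
functions have bounded error. At depth $2$ the function is $H$, which has an
automaton \cite{ShN}. Passing from $k=0$ to $k=1$ preserves its slope, the
reciprocal of a Pisot number, and yet destroys every automaton. For
integer bases, Mantovanelli \cite{Man} recently proved a non-automaticity
result for a perturbed version of Hofstadter's $Q$-recurrence.

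The window argument in Theorem~\ref{yes} extends an idea that Allouche and
Shallit \cite{ASV} used in integer bases. The limit functions in
Theorem~\ref{no} go back to Dumont and Thomas \cite{DT}. The role of
commensurable scales is familiar from Cobham's theorem \cite{Cob} and from
the work of Erd\H{o}s et al.\ \cite{EHOPR} on linear recurrences.

\section{Greedy recurrences}\label{sec2}

In this section functions take integer values, and equations between them
need only hold for all large $n$. For real $x$ we put
$g(x)=g(\lfloor x\rfloor)$. We say that $g$ has {\it slope\/} $t_g$ if
$g(n)/n\to t_g$, and we call $e_g(x)=g(x)-t_gx$ its {\it error}.

If $t_g>0$, the {\it greedy inverse\/} $g^*(n)$ is the least integer $x$
with $g(x)\ge n$. It has slope $1/t_g$. This operation also expresses the
rule ``take the least integer not yet used'': if $(A_n)_{n\ge1}$ and
$(B_n)_{n\ge1}$ are complementary increasing sequences, then $B_n-n$ is the
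least $x\ge0$ with $A_{x+1}-x-1\ge n$ \cite{LM}.

Errors obey two simple rules. The second restates $g(x-1)<n\le g(x)$.
\begin{gather}
e_{g\circ h}(n)=t_g\,e_h(n)+e_g(h(n)),\label{comp}\\
-\frac{e_g(x)}{t_g}\le e_{g^*}(n)<1-\frac{e_g(x-1)}{t_g},
\qquad\text{where }x=g^*(n).\label{inv}
\end{gather}

Now fix $f:\Enn\to\Enn$, with slope $\alpha>0$ and error $e=e_f$.

\begin{definition}
An {\it expression\/} is built by the following rules. It carries one pair
$(c,\gamma)$ for each occurrence of $f$. We call $c$ a {\it weight\/} and
$\gamma$ a {\it scale}.
\begin{itemize}
\item[(a)] The identity $\id$ and the integer constants have no pairs, and
$f$ has the pair $(1,1)$.
\item[(b)] $S\pm T$ has the pairs of $S$, and $(\pm c,\gamma)$ for each pair
$(c,\gamma)$ of $T$.
\item[(c)] If $t_T>0$, then $S\circ T$ has $(c,\gamma t_T)$ for each pair of
$S$, and $(t_Sc,\gamma)$ for each pair of $T$.
\item[(d)] If $t_T>0$, then $T^*$ has $(-c/t_T,\gamma/t_T)$ for each pair of
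$T$.
\end{itemize}
A {\it greedy recurrence\/} is an equation $f=T$. Its {\it characteristic
function\/} is
$$\chi(z)=1-\sum c\,\gamma^z,$$
summed over the pairs of $T$.
\end{definition}

An occurrence of $f$ with scale $\gamma$ is evaluated near $\gamma n$. The
zeros of $\chi$ are the exponents $z$ for which $\alpha n+\varepsilon n^z$
solves the recurrence to first order in $\varepsilon$, if rounding is
ignored.

\begin{example}
Let $\varphi=(1+\sqrt5)/2$. The running averages of Venkatachala's sequence
are $h(n)=\lfloor n\varphi\rfloor-n+1$ \cite{Sh}, so $h=(\id+h-1)^*$. There
is one pair, $(-1/\varphi,1/\varphi)$, and all zeros of
$\chi(z)=1+\varphi^{-1-z}$ have real part $-1$.
\end{example}

An {\it abstract numeration system\/} represents $n$ by the $n$'th word, in
radix order, of an infinite regular language. A function $f$ is
{\it synchronized\/} in such a system if an automaton reading the padded
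representations of $n$ and $x$ in parallel accepts exactly when $x=f(n)$.
This is what we mean by saying that $f$ has an automaton.

Write $\Delta f(n)=f(n+1)-f(n)$, and call $f$ {\it slow\/} if $\Delta f$
takes values in $\{0,1\}$. The successor function is synchronized in every
abstract numeration system. So if a slow $f$ is synchronized, then
$\Delta f$ is automatic in that system. By a theorem of Rigo and Maes
\cite{RM}, $\Delta f$ is then {\it morphic}: it is the image, under a
coding, of the fixed point obtained by iterating a morphism.

\section{When an automaton exists}\label{sec3}

Let $\theta$ be a Pisot number, possibly an integer. A {\it Pisot system\/}
for $\theta$ is given by integers $1=U_0<U_1<\cdots$ that eventually satisfy
the linear recurrence of the minimal polynomial of $\theta$. A word
$w=\cdots w_1w_0$ has value $[w]=\sum w_iU_i$, and integers are represented
greedily. Since $U_{i+1}-\theta U_i\to0$ geometrically, appending a digit
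$y$ gives
\begin{equation}\label{shift}
[wy]=\theta[w]+O(1)
\end{equation}
for words over any fixed finite set of digits.

Addition and normalization are recognized by automata \cite{FS,BH}. Hence so
is every relation that is first-order {\it definable\/} from addition and
synchronized functions, even when its inputs are not written greedily.
(These facts are usually stated when the recurrence holds from the start,
but a transient is harmless. If $p$ is a prefix of a word of value $0$ with
bounded signed digits, then $[p]=O(1)$ by \eqref{shift}. This leaves
finitely many possible sequences $([p0^j])_{j\ge0}$, so the words of value
$0$ form a regular language. Also, the greedy representation is the greatest
word of its value in radix order.)

We say that $g$ has {\it uniform\/} slope if for each $\varepsilon>0$ there
is a $C$ such that
$$|e_g(x)-e_g(y)|\le\varepsilon|x-y|+C\quad\text{for all }x,y.$$
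This is clearly necessary for the error to be bounded.

\begin{theorem}\label{yes}
Suppose $f$ has slope $\alpha>0$ and satisfies a greedy recurrence whose
scales all lie in $\{\theta^{-1},\ldots,\theta^{-J}\}$, where $\theta>1$.
\begin{itemize}
\item[(a)] If the slope is uniform and $\chi$ has no zero with $\re z\ge0$,
then $f(n)=\alpha n+O(1)$.
\item[(b)] If $f(n)=\alpha n+O(1)$, $\theta$ is a Pisot number, and
$\alpha\in\Que(\theta)$, then $f$ is synchronized in every Pisot system for
$\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Uniform slope is preserved by sums and compositions. It implies bounded
differences, so $T(T^*(n))=n+O(1)$, and it is preserved by greedy inverses
too. Thus every expression has uniform slope.

Suppose $m(x)=\sup_{0\le y\le x}|e(y)|$ is unbounded. We claim that, for
every expression $S$ and every $\eta>0$ exceeding all its scales,
\begin{equation}\label{lin}
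e_S(x)=\sum c\,e(\gamma x)+o(m(\eta x)),
\end{equation}
summed over the pairs of $S$. In particular, $e_S(x)=O(m(\eta x))$. We use
induction on the expression. Bounded terms are absorbed by the remainder, so
only compositions and inverses need comment.

For $S\circ T$ we have $T(n)-t_Tn=O(m(\eta n))$. Uniformity gives
$e_S(T(n))=e_S(t_Tn)+o(m(\eta n))$, and the claim follows from \eqref{comp}.
For $T^*$, put $t=t_T$ and $x=T^*(n)\sim n/t$, and choose a positive
$\eta'<\eta t$ exceeding the scales of $T$. By \eqref{inv},
$$x-n/t=-e_T(x)/t+O(1)=O(m(\eta'x))=O(m(\eta n)).$$
So $e_T(x)=e_T(n/t)+o(m(\eta n))$, and the claim follows again.

Write $\chi(z)=P(\theta^{-z})$, where $P(X)=1-\sum_{j=1}^Jc_jX^j$. The
recurrence and \eqref{lin}, with $\eta=1$, give
$$r(x):=e(x)-\sum_jc_j\,e(\theta^{-j}x)=o(m(x)).$$
As $P$ has no zero in the closed unit disc, $1/P(X)=\sum q_iX^i$ with
$\sum|q_i|<\infty$. Hence $e(x)=\sum_iq_i\,r(\theta^{-i}x)$, and so
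$m(x)=o(m(x))$, a contradiction.

(b) Let $\pi(n)$ be the value of the representation of $n$ with its last
digit deleted. It is synchronized, and $\pi(n)=n/\theta+O(1)$. Rounding a
rational linear combination of iterates of $\pi$, we obtain, for each
positive $\gamma\in\Que(\theta)$, a definable function
$\Lambda_\gamma(n)=\gamma n+O(1)$. Take $\Lambda_1=\id$.

Every subexpression has its slope in $\Que(\theta)$, and has bounded error
by \eqref{comp} and \eqref{inv}. So each inverse $T^*(n)$ can be found by
searching a window of fixed size around $\Lambda_{1/t_T}(n)$. Consequently
there is a constant $C$ such that, for large $n$, a first-order formula
determines $f(n)$ from $n$ and the values
\begin{equation}\label{window}
f(x),\qquad |x-\theta^{-j}n|\le C,\quad 1\le j\le J.
\end{equation}

For constants $R$ and $C_1$ to be chosen, let the {\it state\/} $\Sigma(n)$
of a large integer $n$ be the array
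$$f(\Lambda_{\theta^{-j}}(n)+i)-\Lambda_{\alpha\theta^{-j}}(n),
\qquad 0\le j<J,\quad |i|\le R-jC_1.$$
Together with $n$, it records $f$ on $J$ windows. There are finitely many
states, since $e$ is bounded.

Let $n'=[w]$ and $n=[wy]$, so that $n=\theta n'+O(1)$. Choose $C_1$ to bound
all the distances
$|\Lambda_{\theta^{-j}}(n)-\Lambda_{\theta^{1-j}}(n')|$ for $1\le j\le J$.
Then for $j\ge1$, window $j$ of $n$ lies inside window $j-1$ of $n'$. By
\eqref{window}, the values on window $0$ of $n$ are determined by values
within distance $R/\theta+C_2$ of the centers of the windows of $n'$, where
$C_2$ does not depend on $R$. Choose $R$ with $R/\theta+C_2\le R-JC_1$. It
follows that for all states $p,q$ there is a definable relation $\Phi_{p,q}$
such that, whenever $n'\ge n_0$ and $\Sigma(n')=p$, we have $\Sigma(n)=q$ if
and only if $\Phi_{p,q}(n',n)$ holds.

Now read a representation from the left, running automata for the regular
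languages $\{wy:\Phi_{p,q}([w],[wy])\}$ in parallel. The values of the
prefixes are nondecreasing. We remember this value while it is less than
$n_0$, and its state afterwards. The resulting finite automaton outputs
$f(n)-\Lambda_\alpha(n)$, so $f$ is synchronized.
\end{proof}

\section{When no automaton exists}\label{sec4}

We say that the error $e$ has {\it exact order\/} $n^s$ if $e(n)=O(n^s)$ and
$\sum_{n\le N}|e(n)|$ is not $o(N^{1+s})$. The next theorem makes no
assumption about the morphism, not even primitivity.

\begin{theorem}\label{no}
Suppose $f$ satisfies a greedy recurrence, its slope $\alpha>0$ is
irrational, and its error has exact order $n^s$ with $0<s<1$. Suppose also
that $\Delta f$ is morphic. Then there are a non-negative integer matrix $M$
with spectral radius $\rho>1$, a complex number $z$ with $\re z=s$, and an
integer $q\ge1$, such that $\rho^z$ is an eigenvalue of $M$ and
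$$\chi\Bigl(z+\frac{2\pi i\,qm}{\log\rho}\Bigr)=0
\quad\text{for all }m\in\Zee.$$
\end{theorem}

The idea is that the rescaled error has a self-similar limit, which solves
the linearized recurrence. This limit is too rough to be a finite sum of
powers $x^z$, and each power that it involves is a zero of $\chi$.

\begin{proof}
{\it Step 1: growth rates.}
Write $\Delta f=\tau({\bf u})$, where $\tau$ is a coding and
${\bf u}=\sigma^\omega(y_*)$ for a non-erasing morphism $\sigma$
\cite[Chap.~7]{AS}. We may assume that every letter occurs in ${\bf u}$.
Extend each complex function $w$ on letters additively to words, and put
$(Mw)(y)=w(\sigma(y))$. Then $M$ is a non-negative integer matrix. By the
Perron--Frobenius theorem, after replacing $\sigma$ by a power, its spectral
radius $\rho\ge1$ is its only eigenvalue of modulus $\rho$.

If $\rho=1$, then all nonzero eigenvalues equal $1$, because their product
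is a nonzero integer. The entries of $M^k$ are then eventually rational
polynomials in $k$, and
$\alpha=\lim\tau(\sigma^k(y_*))/|\sigma^k(y_*)|$ is rational. So $\rho>1$.

By the Jordan form, unless $M^kw$ is eventually zero, there are $r>0$ and
$j\ge0$ with
\begin{equation}\label{jordan}
M^kw=k^jr^k\Bigl(\sum_{|\lambda|=r}(\lambda/r)^kv_\lambda+o(1)\Bigr),
\qquad Mv_\lambda=\lambda v_\lambda,
\end{equation}
where the $v_\lambda$ are not all zero. The nonzero ones are linearly
independent, so $\|M^kw\|\asymp k^jr^k$. Applied to the constant function
$1$, this gives
$$|\sigma^k(y)|=L_k(\ell(y)+o(1)),\qquad L_k=k^{j_0}\rho^k,\qquad
M\ell=\rho\ell,$$
with $\ell\ge0$ and $\ell\ne0$. Since every letter occurs in some
$\sigma^i(y_*)$, we have $\ell(y_*)>0$.

From now on let $w=\tau-\alpha$, so that $e(|p|)=e(0)+w(p)$ for each prefix
$p$ of ${\bf u}$. A prefix $p$ of $\sigma^k(y)$ is a concatenation of words
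$\sigma^i(y')$, with boundedly many for each $i\le k$. Thus
$w(p)=O(\sum_{i\le k}\|M^iw\|)$. Since $e(n)$ is not bounded by a power of
$\log n$, Eq.~\eqref{jordan} holds for this $w$ with $r>1$. Putting
$R_k=k^jr^k$, we get
\begin{equation}\label{prefix}
w(p)=O(R_k)\quad\text{for every prefix $p$ of every }\sigma^k(y).
\end{equation}
In particular, $e(n)=O(R_k)$ for $n\le L_k$. Conversely, each $\sigma^k(y)$
occurs within the first $O(L_k)$ letters of ${\bf u}$, so $R_k=O(L_k^s)$.
Since $L_{k+1}/L_k\to\rho$, the exact order provides an infinite set $K$ on
which $\sum_{n\le L_k}|e(n)|\gg L_k^{1+s}$. For $k\in K$ it follows that
\begin{equation}\label{mass}
R_k\asymp L_k^s\qquad\text{and}\qquad\sum_{n\le L_k}|e(n)|\gg L_kR_k.
\end{equation}
Hence $r=\rho^s<\rho$.

Shrink $K$ so that each $(\lambda/r)^k$ converges, and absorb the limits
into the $v_\lambda$. All limits in $k$ are now taken along $K$. For fixed
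$i\ge0$,
\begin{equation}\label{limits}
|\sigma^{k-i}(y)|/L_k\to\rho^{-i}\ell(y),\qquad
M^{k-i}w/R_k\to\sum_\lambda\lambda^{-i}v_\lambda.
\end{equation}

{\it Step 2: the limit of the error.}
Call $x>0$ {\it generic\/} if it is not of the form $\rho^i\ell(p)$, with
$i\in\Zee$ and $p$ a prefix of ${\bf u}$. This excludes countably many
numbers. For generic $x$ and $i\ge0$ there is a unique prefix $p_iy_i$ of
${\bf u}$, with $y_i$ a letter, such that
$$x\in I_i:=\bigl(\rho^{-i}\ell(p_i),\ \rho^{-i}\ell(p_iy_i)\bigr).$$
Then $p_{i+1}=\sigma(p_i)p_i'$, where $p_i'y_{i+1}$ is a prefix of
$\sigma(y_i)$. Define
\begin{equation}\label{E}
E_\lambda(x)=\lim_{h\to\infty}\lambda^{-h}v_\lambda(p_h)
=\lambda^{-i}v_\lambda(p_i)+\sum_{h\ge i}\lambda^{-h-1}v_\lambda(p_h').
\end{equation}
The last sum is $O(r^{-i})$. So $E_\lambda$ is measurable and locally
bounded, and $E_\lambda(\rho x)=\lambda E_\lambda(x)$. Put
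$E=\sum_\lambda E_\lambda$.

Suppose $n_k/L_k\to x$, where the $n_k$ are integers and $x$ is generic. Fix
$i$. For large $k$ we have
$|\sigma^{k-i}(p_i)|<n_k<|\sigma^{k-i}(p_iy_i)|$, so \eqref{prefix} gives
$e(n_k)=(M^{k-i}w)(p_i)+O(R_{k-i})$. By \eqref{limits} and \eqref{E},
$\limsup_k|e(n_k)/R_k-E(x)|=O(r^{-i})$. As $i$ is arbitrary,
\begin{equation}\label{conv}
e(n_k)/R_k\to E(x).
\end{equation}
Dominated convergence and \eqref{mass} now give $\int_0^1|E|>0$. Fix a
$\lambda$ for which $E_\lambda$ is not zero almost everywhere.

{\it Step 3: the linearized recurrence.}
For each expression $S$, and all $x>0$ outside a countable set,
$$n_k/L_k\to x\quad\text{implies}\quad e_S(n_k)/R_k\to\sum c\,E(\gamma x),$$
summed over the pairs of $S$. This follows from \eqref{conv} by induction.
For a composition, use \eqref{comp} and $T(n_k)/L_k\to t_Tx$. For an
inverse, both $T^*(n_k)/L_k$ and $(T^*(n_k)-1)/L_k$ tend to $x/t_T$, so the
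two bounds in \eqref{inv} have the same limit after division by $R_k$.

The recurrence therefore gives $E(x)=\sum c\,E(\gamma x)$ almost everywhere.
Apply this at $x,\rho x,\rho^2x,\ldots$ and invert a Vandermonde matrix to
separate the eigenvalues. We get
\begin{equation}\label{linear}
E_\lambda(x)=\sum c\,E_\lambda(\gamma x)\quad\text{almost everywhere}.
\end{equation}
Choose $z_0$ with $\rho^{z_0}=\lambda$, so that $\re z_0=s$. The function
$P(t)=\rho^{-z_0t}E_\lambda(\rho^t)$ is bounded and has period $1$. By
\eqref{linear}, its Fourier coefficients satisfy
\begin{equation}\label{fourier}
\widehat P(m)\,\chi(z_0+2\pi im/\log\rho)=0\qquad(m\in\Zee).
\end{equation}

{\it Step 4: infinitely many coefficients are nonzero.}
Otherwise $E_\lambda$ agrees almost everywhere with a real-analytic function
$F$ on $(0,\infty)$. The words $p_i',p_{i+1}',\ldots$ in \eqref{E} depend
only on the letter $y_i$ and the number $\rho^ix-\ell(p_i)$. Hence the
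essential oscillation of $E_\lambda$ on $I_i$ equals $r^{-i}\omega(y_i)$,
where $\omega$ depends only on the letter. Fix a generic $x$. The
oscillation of $F$ on $I_i$ is $O(\rho^{-i})$. Since $r<\rho$ and there are
finitely many letters, $\omega(y_i)=0$ for large $i$. So $F$ is constant on
an interval, and hence everywhere. But $F(\rho x)=\lambda F(x)$ with
$|\lambda|>1$, so $F=0$, a contradiction.

By \eqref{fourier}, the sequence $m\mapsto\chi(z_0+2\pi im/\log\rho)$ has
infinitely many zeros. It is a finite sum $\sum A_j\zeta_j^m$ with
$\zeta_j\ne0$. By the Skolem--Mahler--Lech theorem \cite{Lech}, such a sum
with infinitely many zeros vanishes on a whole residue class $m_0+q\Zee$.
Take $z=z_0+2\pi im_0/\log\rho$.
\end{proof}

\begin{corollary}\label{test}
Assume the hypotheses of Theorem~\ref{no}, and suppose that all weights are
positive and $\chi(s)=0$. Then
\begin{itemize}
\item[(a)] any two scales are multiplicatively dependent;
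\item[(b)] for each scale $\gamma<1$, the number $\gamma^{-s}$ is algebraic
and has no conjugate of modulus greater than $1/\gamma$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\chi(s+it)=0$, then $\sum c\gamma^s\gamma^{it}=1=\sum c\gamma^s$, so
$\gamma^{it}=1$ for every scale. Applying this to two consecutive zeros of
the progression shows that $\gamma^{-q}=\rho^m$ for an integer $m$ depending
on $\gamma$. This proves (a). If $\gamma<1$, then $m>0$ and
$(\gamma^{-s})^{2q}=(\lambda\overline\lambda)^m$, where $\lambda=\rho^z$.
All conjugates of $\lambda$ and $\overline\lambda$ are eigenvalues of $M$.
So every conjugate of the right side has modulus at most
$\rho^{2m}=\gamma^{-2q}$, which proves (b).
\end{proof}

\section{Hofstadter's married functions}\label{sec5}

By a {\it married pair\/} of depth $d$ we mean two slow functions $a,b$,
from a half-line of integers to itself, that satisfy \eqref{married} for all
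large $n$.

Suppose two slow functions map an interval $[n_0,n_1]$ into itself, where
$n_0<n_1$, and satisfy \eqref{married} at $n_1$. Then \eqref{married}
extends them to a married pair with $a(n),b(n)\le n$ for $n\ge n_1$. Indeed,
by induction,
$$a(n)-a(n-1)=1-\bigl(b^d(a(n-1))-b^d(a(n-2))\bigr)\in\{0,1\},$$
and likewise for $b$. In particular, each head start $k\ge1$ gives a married
pair.

In any married pair both functions tend to infinity. Put $A=\id+b^d$ and
$B=\id+a^d$. Since $a(n-1)\in\{a(n)-1,a(n)\}$, the recurrence gives
\begin{equation}\label{AB}
A(a(n))\in\{n,n+1\},\qquad A(a(n)-1)\in\{n-2,n-1\},
\end{equation}
and likewise for $B$ and $b$. Thus $a=A^*$ and $b=B^*$. Substituting one
equation into the other gives a greedy recurrence for $a$ alone,
\begin{equation}\label{alone}
a=\Bigl(\id+\bigl((\id+a^d)^*\bigr)^d\Bigr)^*,
\end{equation}
and $b$ satisfies the same equation. For the rest of this section, $d\ge2$.

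\subsection{The slopes}

Let $\psi(t)=1/(1+t^d)$ and $\Psi=\psi\circ\psi$. The positive fixed point
$\xi$ of $\psi$ satisfies $\xi^{d+1}+\xi=1$ and increases with $d$. For
$d=2,3,4$ it is approximately $0.6823$, $0.7245$, $0.7549$. The dichotomy in
the next lemma is classical \cite{Kelly}.

\begin{lemma}\label{psi}
If $d\le4$, then $\xi$ is the only positive fixed point of $\Psi$, and
$\Psi'(\xi)<1$. If $d\ge5$, then there are exactly three, say
$\beta<\xi<\alpha$. They are simple, $\psi$ exchanges $\alpha$ and $\beta$,
and we have $\Psi'(\alpha)<1$, $1/2<\beta<0.6$, and $\alpha>0.92$.
\end{lemma}

\begin{proof}
The map $\psi$ is a M\"obius function of $t^d$, so $\psi$ and $\Psi$ have
negative Schwarzian derivative on $(0,\infty)$. That is, $(\Psi')^{-1/2}$
has positive second derivative. Hence $\Psi(t)-t$ has at most three positive
zeros, counted with multiplicity. It is positive at $0$ and negative for
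$t\ge1$, and its zeros other than $\xi$ come in pairs $t,\psi(t)$ on
opposite sides of $\xi$. So either $\xi$ is the only zero, or there are
three simple zeros with $\Psi'(\xi)>1>\Psi'(\alpha)$.

Now $\Psi'(\xi)=d^2(1-\xi)^2$, which is less than $1$ for $d=2,3,4$. For
$d\ge5$ we have $(1+0.6^d)^d<\exp(0.39)<1.5$, and so $\Psi(0.6)<0.6<\xi$.
Thus the second alternative holds, with $\beta<0.6$. Finally,
$\alpha=\psi(\beta)>0.92$ and $\beta=\psi(\alpha)>1/2$.
\end{proof}

For $d\le4$ we put $\alpha=\beta=\xi$. The next lemma shows that a head
start persists.

\begin{lemma}\label{head}
Let $(a,b)$ be the pair with head start $k\ge1$. Let $0<x<1$ satisfy
$x\le\Psi(x)$, and put $y=\psi(x)$ and $\delta=(2y-1)k-(1-y)$. Suppose that
\begin{equation}\label{star}
x\delta(1+y+\cdots+y^{d-1})>(1-x)k.
\end{equation}
Then $a(n)\ge k+x(n-k)$ and $b(n)\le\max(0,yn-\delta)$ for all $n\ge0$.
If $d\ge3$, then \eqref{star} holds for $x=\xi$ and every $k\ge1$.
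\end{lemma}

\begin{proof}
The bounds hold for $n\le k$. Let $n>k$, and assume them on $[0,n-1]$. Put
$S=1+y+\cdots+y^{d-1}$, and note that $\delta>0$. Iterating the bounds
gives, for $0\le m<n$,
$$a^d(m)\ge k+x^d(m-k),\qquad b^d(m)\le\max(0,y^dm-\delta S).$$
Hence $n=b(n)+a^d(b(n-1))\ge b(n)+k+x^d(b(n)-1-k)$. Multiplying by $y$ and
using $yx^d=1-y$, we get $b(n)\le yn-\delta$.

If $b^d(a(n-1))=0$, then $a(n)=n\ge k+x(n-k)$. Otherwise
$$n\le(1+y^d)a(n)-\delta S\le a(n)/x-\delta S,$$
and \eqref{star} gives the bound for $a(n)$.

For $x=y=\xi$ we have $xS=(2\xi-1)/(1-\xi)$ and $\delta\ge(3\xi-2)k$. So
\eqref{star} follows from $(2\xi-1)(3\xi-2)>(1-\xi)^2$, which holds when
$\xi\ge0.724$.
\end{proof}

\begin{theorem}\label{slopes}
\leavevmode
\begin{itemize}
\item[(a)] If $2\le d\le4$, then both functions of every married pair have
slope $\xi$.
\item[(b)] If $d\ge5$, then for every head start $k\ge1$ the function $a$
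has slope $\alpha>\xi$, and $b$ has slope $\beta<\xi$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\underline a,\overline a$ be the lower and upper limits of $a(n)/n$,
and similarly for $b$. Dividing $n=a(n)+b^d(a(n-1))$ by $a(n)$, and doing
the same for $b$, we get
\begin{equation}\label{squeeze}
\psi(\overline b)\le\underline a\le\overline a\le\psi(\underline b),\qquad
\psi(\overline a)\le\underline b\le\overline b\le\psi(\underline a).
\end{equation}
Hence $\Psi(\underline a)\le\underline a$ and
$\overline a\le\Psi(\overline a)$. For $d\le4$ this forces
$\underline a=\overline a=\xi$.

For $d\ge5$ it forces $\overline a\le\alpha$. Also $\Psi(x)>x$ on
$(\xi,\alpha)$, and by continuity \eqref{star} holds for some $x$ slightly
larger than $\xi$. So $\underline a>\xi$ by Lemma~\ref{head}, and therefore
$\underline a\ge\alpha$. In both cases \eqref{squeeze} gives the slope of
$b$.
\end{proof}

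For example, at depth $5$ the common slope for $k=0$ is about $0.778$. For
$k=1$ the slopes are about $0.940$ and $0.577$.

\subsection{The errors}

Consider a married pair with slopes $\alpha$ and $\beta$. The expression
$a^d$ has the pairs $(\alpha^{d-i},\alpha^{i-1})$ for $1\le i\le d$. It
follows that \eqref{alone} has the scales $\alpha^i\beta^j$ with the
positive weights $c_{ij}=\alpha^{d+1-i}\beta^{d+1-j}$, for $1\le i,j\le d$.
By symmetry, so does the equation for $b$. Thus $\chi=1-\mu$, where
$$\mu(z)=\sum_{1\le i,j\le d}c_{ij}(\alpha^i\beta^j)^z.$$
The number $\mu(0)=(\alpha+\cdots+\alpha^d)(\beta+\cdots+\beta^d)$ exceeds
$1$ for $d\le4$, and exceeds $3.7$ for $d\ge5$. Also
$\mu(1)=d^2(\alpha\beta)^{d+1}=\Psi'(\alpha)<1$. So $\chi$ has a unique real
zero $s$, and $0<s<1$. For $d=2,3,4$ it is approximately $0.228$, $0.709$,
$0.972$. Put
$$v(n)=a(n)-\alpha n,\qquad u(n)=\beta n-b(n),\qquad
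\kappa=\frac{1-\beta}{\mu(0)-1}.$$

\begin{lemma}\label{growth}
For a married pair with slopes $\alpha$ and $\beta$, both $u(n)$ and $v(n)$
are $O(n^s)$. If $\liminf u(n)>\kappa$, then also $u(n)\gg n^s$ and
$v(n)\gg n^s$ for large $n$.
\end{lemma}

\begin{proof}
Expanding $A(a(n))$ and $B(b(n)-1)$ by \eqref{comp}, and using \eqref{AB},
we get
\begin{align}
v(n)&=\sum_{j=1}^d\alpha\beta^{d-j}\,u\bigl(b^{j-1}(a(n))\bigr)
+\varepsilon_n,\label{v}\\
u(n)&=\sum_{i=1}^d\beta\alpha^{d-i}\,v\bigl(a^{i-1}(b(n)-1)\bigr)
-(1-\beta)+\varepsilon_n',\label{u}
\end{align}
with $0\le\varepsilon_n,\varepsilon_n'\le1$. Substitution gives
$$u(n)=\sum c_{ij}\,u(n_{ij})-(1-\beta)+\varepsilon_n'',\qquad
n_{ij}=b^{j-1}(a^i(b(n)-1))\sim\alpha^i\beta^jn,$$
where $\varepsilon_n''$ is non-negative and bounded.

Since $\mu(0)>1$, the function $w=|u|+C$ satisfies
$w(n)\le\sum c_{ij}w(n_{ij})$ for large $n$, if $C$ is large enough. Fix
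$s'\in(s,1)$. Then $\sum c_{ij}n_{ij}^{s'}\le n^{s'}$ for large $n$, so
induction gives $w(n)=O(n^{s'})$. By \eqref{v} the same bound holds for $v$.
Hence $n_{ij}=\alpha^i\beta^jn+O(n^{s'})$, and
$\sum c_{ij}n_{ij}^s=n^s(1+O(n^{s'-1}))$. Therefore
$$\frac{w(n)}{n^s}\le\bigl(1+O(n^{s'-1})\bigr)
\max_{i,j}\frac{w(n_{ij})}{n_{ij}^s}.$$
Iterate until the argument falls into a fixed finite interval. The arguments
decrease geometrically, so the product of the factors is bounded, and
$u(n)=O(n^s)$.

If $\liminf u>\kappa$, then $w=u-\kappa$ is eventually positive and
satisfies $w(n)\ge\sum c_{ij}w(n_{ij})$. The same iteration, with a minimum
in place of the maximum, gives $u(n)\gg n^s$. Both statements for $v$ follow
from \eqref{v}.
\end{proof}

At depth $2$ we will also need to use the fact that $D=a-b=u+v$ takes
integer values.

\begin{lemma}\label{two}
If a married pair of depth $2$ has $D(n)\ge2$ for all large $n$, then
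$\liminf u(n)>\kappa$.
\end{lemma}

\begin{proof}
Here $1-\xi=\xi^3$ and $\mu(0)=(\xi+\xi^2)^2=2-\xi$, so $\kappa=1$. Let $n$
be large, $x=b(n)-1$, and $y=a(x)$. By \eqref{u} and $\xi=\xi^4+\xi^2$,
$$u(n)\ge\xi^2v(x)+\xi^4v(y)+\xi^2v(y)-\xi^3.$$
Apply \eqref{v} to the first and third terms. This gives
$$u(n)\ge\xi^4D(y)+\xi^3u(b(y))+\xi^4u(a(y))+\xi^3u(b(a(y)))-\xi^3.$$
Let $m$ be the least of the three values of $u$ on the right. If $D(y)=2$,
then $u(a(y))-u(b(y))\in2\xi+\Zee$. As $2\xi=1.364\cdots$, one of these two
values exceeds $m+1/3$. Otherwise $D(y)\ge3$. In either case
$$u(n)\ge\tfrac73\xi^4-\xi^3+(2\xi^3+\xi^4)m.$$
Here $\frac73\xi^4-\xi^3>0.188$ and $0.852<2\xi^3+\xi^4<1$. The three
arguments are less than $n$ and tend to infinity with $n$. So $u$ is bounded
below, by induction, and then $\liminf u\ge0.188/0.148>1$.
\end{proof}

\begin{theorem}\label{errors}
Suppose $2\le d\le4$ and $k\ge1$, or $d\ge5$ and $k\ge2^{d-1}$. Then the
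errors of $a$ and $b$ have exact order $n^s$.
\end{theorem}

\begin{proof}
{\it Case 1: $d\ge3$.} Take $x=\alpha$ and $y=\beta$ in Lemma~\ref{head}.
Since
$$\alpha(1+\cdots+\beta^{d-1})=\frac{2\alpha-1}{1-\beta},\qquad
\mu(0)=\frac{(2\alpha-1)(2\beta-1)}{(1-\alpha)(1-\beta)},$$
condition \eqref{star} is equivalent to $\delta>\kappa$, and also to
$(\mu(0)-1)(1-\alpha)k>2\alpha-1$. For $d=3,4$ it holds by
Lemma~\ref{head}. For $d\ge5$ we have
$1-\alpha=\beta^d/(1+\beta^d)>1/(2^d+1)$, so
$(\mu(0)-1)(1-\alpha)k>2.7\cdot16/33>1$, and it holds again. Hence
$\liminf u\ge\delta>\kappa$, and Lemma~\ref{growth} applies.

{\it Case 2: $d=2$ and $k\ge2$.} We show by induction that $D(n)\ge2$. This
is clear for $n\le k$, and also when $D(n-1)\ge3$. If $D(n-1)=2$, put
$x=a(n-1)$, so that $b(n-1)=x-2$. Since $D(x)\ge2$, we have
$a(x-2)\ge a(x)-2\ge b(x)$, and so
$$D(n)=a(a(x-2))-b(b(x))\ge D(b(x))\ge2.$$
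Now apply Lemmas~\ref{two} and \ref{growth}.

{\it Case 3: $d=2$ and $k=1$.} We find long copies of another married pair
inside $(a,b)$. Define $a^\circ,b^\circ$ on $[-2,3]$ by Table~\ref{tab2}.

\begin{table}[H]
\centering
\begin{tabular}{c|rrrrrr}
$t$&$-2$&$-1$&0&1&2&3\\
\hline
$a^\circ(t)$&$-1$&0&1&2&3&3\\
$b^\circ(t)$&$-2$&$-1$&$-1$&0&0&1\\
\hline
$t+b^\circ(b^\circ(t))$&$-4$&$-2$&$-1$&0&1&3\\
$t+a^\circ(a^\circ(t))$&$-2$&0&2&4&5&6
\end{tabular}
\caption{An auxiliary married pair.}
\label{tab2}
\end{table}

These functions satisfy \eqref{married} at $t=3$, so they extend to a
married pair. The induction of Case 2, in which now $x\ge3$ and
$b^\circ(x)\ge1$, shows that $a^\circ(t)-b^\circ(t)\ge2$ for all $t\ge0$.
Hence the corresponding functions $u^\circ(t)$ and $v^\circ(t)$ are
$\asymp t^s$ for large $t$.

Let $N_0,N_1,N_2=1,2,3$ and $N_j=N_{j-1}+N_{j-3}$. Since $1/\xi$ is the
Pisot root of $X^3-X^2-1$, we have $N_{j-1}=\xi N_j+O(1)$. Put
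$a_j(t)=a(N_j+t)-N_{j-1}$ and $b_j(t)=b(N_j+t)-N_{j-1}$. The equation
$a=A^*$ and the recurrence \eqref{married} become
\begin{align}
a_j(t)&=\min\{x: x+b_{j-2}(b_{j-1}(x))\ge t\},\label{loc1}\\
a_j(t)&=t-b_{j-2}(b_{j-1}(a_j(t-1))),\label{loc2}
\end{align}
and the same equations hold with $a$ and $b$ exchanged.

Say that $j$ is {\it good up to $T$} if $a_j=a^\circ$ and $b_j=b^\circ$ on
$[-2,T]$. Direct computation near $N_{11}=88$ and $N_{12}=129$ shows that
$11$ and $12$ are good up to $3$. By \eqref{loc1} and the last two rows of
Table~\ref{tab2}, so is every $j\ge11$.

Let $j\ge13$ and $T\ge3$. If $j-1$ is good up to $a^\circ(T)$, and $j-2$ is
good up to $a^\circ(a^\circ(T))$, then $j$ is good up to $T+1$. This follows
from \eqref{loc2} by induction on $t$, since $b^\circ\le a^\circ$. As
$a^\circ(T)\le T$, for each fixed $T$ all $j$ from some $j_1$ on are good up
to $T$. Take $T$ large, put $T_{j_1}=T_{j_1+1}=T$, and for larger $j$ put
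$$T_j=\max\{t:a^\circ(t)\le T_{j-1}\}=T_{j-1}/\xi+O(T_{j-1}^s).$$
By induction, $j$ is good up to $T_j$. The $T_j$ grow geometrically, so the
relative errors are summable and $T_j\asymp\xi^{-j}\asymp N_j$. For
$0\le t\le T_j$ we now have
$$u(N_j+t)=u^\circ(t)+O(1),\qquad v(N_j+t)=v^\circ(t)+O(1).$$
Summing over $t$ gives the lower bound in the definition of exact order.
Lemma~\ref{growth} gives the upper bound.
\end{proof}

\subsection{There is no automaton}

\begin{theorem}\label{main}
Suppose $2\le d\le4$ and $k\ge1$, or $d\ge5$ and $k\ge2^{d-1}$. Then neither
$\Delta a$ nor $\Delta b$ is morphic. In particular, neither $a$ nor $b$ is
synchronized in any abstract numeration system.
\end{theorem}

\begin{proof}
The slopes are irrational, because $\psi$ sends a reduced fraction $p/q>0$
to the reduced fraction $q^d/(p^d+q^d)$, whose denominator is larger. So by
Theorem~\ref{errors}, if $\Delta a$ or $\Delta b$ were morphic, both
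conclusions of Corollary~\ref{test} would hold. We show that (a) fails for
$d\ge5$ and that (b) fails for $d\le4$.

Let $d\ge5$. If the scales $\alpha\beta$ and $\alpha^2\beta$ are
multiplicatively dependent, then $\alpha=t^m$ and $\beta=t^n$ for some
$t\in(0,1)$ and positive integers $m,n$. Then $t$ is a root of both
$$X^{m+nd}+X^m-1\qquad\text{and}\qquad X^{n+md}+X^n-1.$$
Ljunggren \cite[Thm.~3]{Lj} proved that for $N\ge2m$ the trinomial
$X^N+X^m-1$ is either irreducible, or the product of an irreducible
polynomial and a polynomial of degree $2\gcd(N,m)$ whose roots are roots of
unity. So the degree of $t$ is at least $nd-m$, and it is at most $n+md$.
This gives $n/m\le(d+1)/(d-1)\le3/2$. Hence $\beta\ge\alpha^{3/2}>0.88$,
contradicting Lemma~\ref{psi}.

Now let $d\le4$, and put $\theta=1/\xi$ and $y=\theta^s$. Since $\xi^2$ is a
scale, it suffices to find a conjugate of $y$ of modulus greater than
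$\theta$. The equation $\mu(s)=1$ says that $\theta/y$ is a root of
$$W(Z)=Z^d+\cdots+Z-\theta^{d+1}.$$

\begin{table}[H]
\centering\small
\begin{tabular}{c|c|c|c|c|c}
$d$&min.\ polynomial of $\theta$&disc.&reduction&image of $W$&
conjugate $\theta'$\\
\hline
2&$X^3-X^2-1$&$-31$&$\theta\mapsto5\in\mathbb F_{11}$&$Z^2+Z-4$&
$-0.233+0.793i$\\
3&$X^4-X^3-1$&$-283$&$\theta\mapsto2\in\mathbb F_7$&$Z^3+Z^2+Z-2$&$-0.819$\\
4&$X^3-X-1$&$-23$&$\theta\mapsto2\in\mathbb F_5$&$(Z-1)^4-3$&$-0.662+0.562i$
\end{tabular}
\caption{Data for depths $2$, $3$, and $4$. The last column is rounded.}
\label{tab3}
\end{table}

The discriminants in Table~\ref{tab3} are squarefree, so $\Zee[\theta]$ is
the ring of integers of $\Que(\theta)$. The images of $W$ are irreducible:
the first two have no roots, and a fourth root of $3$ over $\mathbb F_5$ has
order $16$, and hence degree $4$. So $W$ is irreducible over $\Que(\theta)$,
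and $y$ has degree $d$ over this field.

Multiplying $W$ by $Z-1$ and using $\theta^{-d}=\theta-1$, we find that
$y+y^{-d}=2\theta-1$. The number $\theta$ satisfies this equation too. So
the minimal polynomial of $y$ over $\Que(\theta)$ is
$$\bigl(Y^{d+1}-(2\theta-1)Y^d+1\bigr)/(Y-\theta).$$
The conjugate $\theta'$ in Table~\ref{tab3} has $|\theta'|<1$ and
$|2\theta'-1|>2$. By Rouch\'e's theorem, $Y^{d+1}-(2\theta'-1)Y^d+1$ has $d$
roots inside the unit circle and one root $y'$ outside it. As
$y'\ne\theta'$, it is a conjugate of $y$. It satisfies
$|y'|+|y'|^{-d}\ge|2\theta'-1|>2$. But the convex function $x+x^{-d}$ is at
most $2$ on $[1,\theta]$, since its values at the endpoints are $2$ and
$2\theta-1<2$. Hence $|y'|>\theta$.
\end{proof}

\section{Going further}

\subsection{Shallower marriages}

Theorem~\ref{main} fails as soon as one of the two equations at depth $2$ is
made shallower.

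\begin{theorem}\label{shallow}
Let $q\in\{1,2\}$, and let $a,b:\Enn\to\Enn$ be slow functions with
$$a(n)=n-b(a(n-1)),\qquad b(n)=n-a^q(b(n-1))$$
for all large $n$. If $q=1$, then both have slope $1/\varphi$ and are
synchronized in the Zeckendorf system. If $q=2$, then both are synchronized
in the Padovan system $1,2,3,4,5,7,9,12,\ldots$.
\end{theorem}

\begin{proof}
As before, $a=(\id+b)^*$ and $b=(\id+a^q)^*$. This time let $\overline a$
and $\underline a$ be the limits, as $h\to\infty$, of the supremum and the
infimum over $n$ of $(a(n+h)-a(n))/h$, and similarly for $b$. They exist by
subadditivity and superadditivity. Subtracting two instances of \eqref{AB}
shows that \eqref{squeeze} still holds, with $\psi(t)=1/(1+t)$ in the first
chain and $\psi(t)=1/(1+t^q)$ in the second. Both maps are strict
contractions of $[1/2,1]$. So $a$ and $b$ have uniform slopes, namely the
unique $\alpha,\beta\in[1/2,1]$ with $\alpha(1+\beta)=\beta(1+\alpha^q)=1$.

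For $q=1$ we get $\alpha=\beta=1/\varphi$, and the recurrence for $a$ alone
has the single pair $(\varphi^{-2},\varphi^{-2})$. For $q=2$ we get
$\alpha=\theta^{-2}$ and $\beta=\theta^{-1}$, where $\theta^3=\theta+1$, and
the pairs are $(\theta^{-3},\theta^{-5})$ and $(\theta^{-5},\theta^{-3})$.
In both cases the weights are positive with sum less than $1$, so $\chi$ has
no zero with $\re z\ge0$. By Theorem~\ref{yes}, $a$ is synchronized, and $b$
is definable from $a$.
\end{proof}

\subsection{Independent sets in trees}

Choose an independent set of a complete $d$-ary tree uniformly at random,
and let $t$ be the probability that it omits the root. Increasing the height
by one replaces $t$ by $\psi(t)$. This is the tree recursion of the
hard-core model at activity $1$ \cite{Kelly}. For $d\ge5$ the probabilities
along even and odd heights have different limits, and by
Theorem~\ref{slopes} these limits are the slopes of the two married
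functions.

The same threshold is known in complexity theory. Independent sets in graphs
of maximum degree $d+1$ can be counted approximately in polynomial time for
$d\le4$ \cite{Weitz}, but not for $d\ge5$ unless $\rm NP=RP$ \cite{Sly}.

\subsection{Two open problems}

Does Theorem~\ref{main} hold for $d\ge5$ and $1\le k<2^{d-1}$? The slopes
are the same, and the errors are still $O(n^s)$. What is missing is a lower
bound for the errors.

What happens when the error is bounded, but the scales are not powers of one
Pisot number? Neither Theorem~\ref{yes} nor Theorem~\ref{no} decides whether
there is an automaton in this case.

\end{document}
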